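# A Short Proof of the Impossibility of Uniform Sparse Reconstruction by Thresholding and $M$-Step Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rauhut proved that too few random samples do not allow thresholding, or $M$ steps of orthogonal matching pursuit (OMP), to recover all $M$-sparse trigonometric polynomials. We give short proofs of both of his theorems, with the original constants and for both of his sampling models. For thresholding it is enough to find two non-orthogonal columns of the sampling matrix. For OMP we apply Markov's inequality to one Gram determinant. The latter argument also extends the range of failure from order $M^{3/2}$ to order $M^2/\log M$ samples, as long as there are more than $M$ admissible frequencies.

**Key Words:** random sampling, trigonometric polynomials, thresholding, orthogonal matching pursuit, Gram determinant, compressed sensing.

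**AMS Subject classification:** 94A20, 42A05.

## 1 Introduction

In compressed sensing one seeks to recover a vector $c\in\mathbb C^D$ with at most $M$ non-zero entries from $N$ linear measurements. A guarantee is called *uniform* if one measurement matrix serves all such vectors. For random Fourier measurements, $\ell_1$-minimization has a uniform guarantee with $N$ linear in $M$ up to logarithmic factors [1, 8].

Greedy methods behave differently. Following Donoho's work on Gaussian matrices [3], Rauhut [7] showed for random Fourier measurements that uniform recovery is unlikely for thresholding when $N$ is small compared to $M^2$, and for $M$ steps of OMP when $N$ is small compared to $M^{3/2}$. His proof analyzes a counterexample suggested by Vershynin. Its main step is a fourth moment estimate, obtained by a long case analysis of the partitions of an eight-element set. He conjectured that the exponent $3/2$ can be replaced by $2-1/n$ for every $n\ge2$; see also [6].

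This note proves both theorems without that estimate. The argument for OMP runs as follows. If OMP always succeeds, then among any $M+1$ columns with small inner products, each is far from the span of the others. Their Gram determinant is therefore large. But the expectation of this determinant can be computed exactly, and it is much smaller. The resulting bound also confirms the conjecture.

The theorem on thresholding turns out to be nearly deterministic, because it places no restriction on the sizes of the coefficients. In a supplement, which is not needed for either theorem, we show that it remains true when the non-zero coefficients must agree in modulus up to a factor $12$.

The limit on the number of steps matters: under a restricted isometry condition, OMP succeeds uniformly when it may run for a constant multiple of $M$ steps [11]. Quadratic lower bounds were also obtained recently for a different problem, support recovery from Gaussian measurements with adversarial noise [2].

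**Acknowledgement.** The idea of misleading the algorithm by a signal adapted to a column outside its support comes from the counterexample of Vershynin and Rauhut [7]. The projection in Lemma 4.2 is the one underlying Tropp's exact recovery condition, and the sum in Lemma 4.1 is the one in his cumulative coherence [9]. The formula for the expected determinant is classical, see van der Vaart [10]. Bounding the coherence by concentration and a union bound is standard, see [5].

## 2 Notation and Previous Results

Throughout, $m\ge2$ and $d,M,N\ge1$ are integers, $\Gamma=\mathbb Z_m^d=\{0,\dots,m-1\}^d$ and $D=|\Gamma|=m^d$. We identify a trigonometric polynomial $f(x)=\sum_{k\in\Gamma}c_ke^{2\pi ik\cdot x}$ with its coefficient vector $c\in\mathbb C^\Gamma$. It is *$M$-sparse* if its support has at most $M$ elements. Its *dynamic range* is the ratio of the largest to the smallest non-zero $|c_k|$.

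The points of the sampling set $X=(x_1,\dots,x_N)$ are drawn independently from the uniform distribution on

1. the cube $[0,1]^d$, or
2. the grid $\{0,\frac1m,\dots,\frac{m-1}m\}^d$.

In both models the functions $e^{2\pi ik\cdot x}$, $k\in\Gamma$, are orthonormal. The vector of samples of $f$ is
$$y=\sum_{k\in\Gamma}c_k\phi_k,\qquad\text{where}\quad \phi_k=(e^{2\pi ik\cdot x_j})_{j=1}^N,\quad \|\phi_k\|_2^2=N.$$
We call the $\phi_k$ *columns*, and write $P_T$ for the orthogonal projection onto the span of $\{\phi_k:k\in T\}$. Inner products are linear in the first argument.

*Thresholding* selects the $M$ indices $k\in\Gamma$ for which $|\langle y,\phi_k\rangle|$ is largest. *OMP* starts from $T=\emptyset$ and in each step adds to $T$ an index $k\in\Gamma$ maximizing $|\langle y-P_Ty,\phi_k\rangle|$. Both return a least squares fit of $y$ supported on the selected indices. Ties may be resolved by any fixed rule. Since the algorithms see only $X$, $M$ and $y$, they fail on at least one of any two different vectors with the same samples.

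The following are the two results to be reproved, Theorems 3.1 and 3.2 of [7]. Here and below the polynomial may depend on $X$.

**Theorem 2.1 (Rauhut).** *In either model, let $M\le D/4$, $\sigma>2$ and*
$$N\le\frac1{4\sigma}M^2-\frac72(M-1).\tag{2.1}$$
*With probability greater than $1-\frac4M-\frac1{(\sigma-1)^2}$, thresholding fails on some $M$-sparse trigonometric polynomial.*

**Theorem 2.2 (Rauhut).** *In either model, let $M\le D/4$, $\tau<1$ and*
$$N\le\frac\tau5M^{3/2}-\frac72(M-1).\tag{2.2}$$
*With probability greater than $1-\frac4M-\tau^2$, some $M$-sparse trigonometric polynomial is not reconstructed by OMP in $M$ steps.*

Besides elementary linear algebra and probability, we use only Hoeffding's inequality [4]: if $Y_1,\dots,Y_N$ are independent, have mean zero and take values in $[-1,1]$, then
$$\mathbb P(Y_1+\dots+Y_N\ge s)\le e^{-s^2/(2N)}\qquad\text{for all }s>0.\tag{2.3}$$

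## 3 Main Results

We deduce Theorems 2.1 and 2.2 from two stronger statements.

**Theorem 3.1.** *In either model, let $2\le M<D$ and let $N$ be arbitrary. With probability at least $1-1/D$, thresholding fails on some $M$-sparse trigonometric polynomial.*

**Theorem 3.2.** *In either model, let $2\le M<D$. With probability at least*
$$1-5M^2\exp\Big(-\frac{M^2}{15N}\Big),$$
*some $M$-sparse trigonometric polynomial is not reconstructed by OMP in $M$ steps.*

Thus, for $0<\epsilon<1$, uniform recovery by OMP in $M$ steps fails with probability at least $1-\epsilon$ whenever
$$N\le\frac{M^2}{15\log(5M^2/\epsilon)}.$$
For large $M$ this includes each of the ranges $N\le C_nM^{2-1/n}$ conjectured in [7]. Conversely, $N\ge CM^2\log(D/\epsilon)$ samples suffice for uniform recovery with probability at least $1-\epsilon$ [5], so only logarithmic factors separate the two bounds.

Theorem 3.1 can hold for all $N$ because, like Theorem 2.1, it does not restrict the dynamic range. For dynamic range at most $R$, thresholding succeeds uniformly with probability at least $1-\epsilon$ once $N\ge CM^2R^2\log(D/\epsilon)$ [5]. The following supplement shows that the factor $M^2$ is needed even for bounded $R$.

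**Proposition 3.3.** *Under the hypotheses of Theorem 2.1, and with the same probability bound, thresholding fails on a trigonometric polynomial with exactly $M$ non-zero coefficients and dynamic range at most $12$.*

## 4 Proofs

We begin with thresholding. The first lemma holds for every sampling set.

**Lemma 4.1.** *Let $2\le M<D$. Suppose that $U\subset\Gamma$ has $M-1$ elements, $\ell\in\Gamma\setminus U$, and*
$$\beta:=\sum_{k\in U}|\langle\phi_k,\phi_\ell\rangle|>0.$$
*Then thresholding fails on a vector with exactly $M$ non-zero entries and dynamic range $\max\{1,2N/\beta\}$.*

**Proof.** Choose $c_k$ of modulus one, $k\in U$, so that $z=\sum_{k\in U}c_k\phi_k$ satisfies $\langle z,\phi_\ell\rangle=\beta$. Take $\ell$ and one further index outside $U$, and name these two indices $p,q$ in such a way that
$$a:=|\langle z,\phi_p\rangle|\le|\langle z,\phi_q\rangle|=:b.$$
Put $t=\min\{N,\beta/2\}$, so that $2t\le\beta\le b$. Let $c_p$ have modulus $t/N$ and phase opposite to that of $\langle z,\phi_p\rangle$ (any phase if $a=0$). The resulting vector has support $U\cup\{p\}$, the stated dynamic range, and samples $y=z+c_p\phi_p$.

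If $\phi_p$ and $\phi_q$ are not parallel, then $|\langle\phi_p,\phi_q\rangle|<N$, and
$$|\langle y,\phi_p\rangle|=|a-t|\le b-t<|\langle y,\phi_q\rangle|.$$
Thresholding prefers $q$ to $p$ and so misses the support. If $\phi_p=\omega\phi_q$ with $|\omega|=1$, replace the entry $c_p$ at $p$ by the entry $\omega c_p$ at $q$. This gives a second vector with the same samples and dynamic range, and thresholding fails on one of the two. ∎

**Proof of Theorems 3.1 and 2.1.** Lemma 4.1 applies, for suitable $U$ and $\ell$, unless all columns are pairwise orthogonal. In that case
$$\sum_{j=1}^Ne^{2\pi ik\cdot x_j}=\langle\phi_k,\phi_0\rangle=0$$
for each of the $d$ standard unit vectors $k\in\Gamma$. Given $x_1,\dots,x_{N-1}$, these equations leave at most one value of $x_N$ modulo $\mathbb Z^d$. They therefore hold with probability zero in model (1), and at most $1/D$ in model (2). This proves Theorem 3.1. Theorem 2.1 follows because (2.1) forces $M\ge2$, and $1/D<4/M$. ∎

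We turn to OMP. Fix any $S\subset\Gamma$ with $M+1$ elements, and set
$$\mu=\max_{k,\ell\in S,\ k\ne\ell}|\langle\phi_k,\phi_\ell\rangle|,\qquad \Delta=\det\big(\langle\phi_k,\phi_\ell\rangle\big)_{k,\ell\in S}.$$

**Lemma 4.2.** *If OMP reconstructs every $M$-sparse vector in $M$ steps, then $\Delta\ge N(N-\mu)^M$.*

**Proof.** Let $\ell\in S$, $T=S\setminus\{\ell\}$ and $y=P_T\phi_\ell$. Then
$$\langle y,\phi_\ell\rangle=\|y\|_2^2,\qquad |\langle y,\phi_k\rangle|=|\langle\phi_\ell,\phi_k\rangle|\le\mu\quad(k\in T).$$
Suppose that $\|y\|_2^2>\mu$. Then $|\langle y,\phi_\ell\rangle|>\max_{k\in T}|\langle y,\phi_k\rangle|$. Write $y=\sum_{k\in T}c_k\phi_k$ and perturb the $c_k$ slightly, so that all $M$ of them are non-zero and this strict inequality persists. On this input the first step of OMP selects an index outside $T$, and the other $M-1$ steps cannot cover $T$. This contradicts the hypothesis.

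Hence every column indexed by $S$ has squared distance at least $N-\mu\ge0$ from the span of the other $M$. By Gram–Schmidt orthogonalization, $\Delta$ is the product of the squared distances of each column from the span of its predecessors. The first factor is $N$, and each of the others is at least $N-\mu$. ∎

**Lemma 4.3.** *If $N>M$, then $\mathbb E\Delta=N(N-1)\cdots(N-M)\le N(N-M/2)^M$.*

**Proof.** By the Cauchy–Binet formula,
$$\Delta=\sum_{J\subset\{1,\dots,N\},\ |J|=M+1}\Big|\det\big(e^{2\pi ik\cdot x_j}\big)_{j\in J,\,k\in S}\Big|^2.$$
Each determinant on the right is a signed sum of the $(M+1)!$ products $\prod_{j\in J}e^{2\pi i\kappa(j)\cdot x_j}$, one for each bijection $\kappa:J\to S$. These products are orthonormal random variables, because the $x_j$ are independent and the exponentials are orthonormal. So $\mathbb E\Delta=\binom N{M+1}(M+1)!$, as claimed. The upper bound follows from the inequality of arithmetic and geometric means applied to $N-1,\dots,N-M$. ∎

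**Proof of Theorem 3.2.** If $N\le M$, then one of the columns indexed by $S$ is a combination of the other $M$. Two different $M$-sparse vectors then have the same samples, and failure is certain. So let $N>M$, and put $t=3M/7$. By Lemma 4.2, OMP can succeed on all $M$-sparse vectors only if $\Delta\ge N(N-t)^M$ or $\mu>t$.

For the first event, Markov's inequality and Lemma 4.3 give
$$\mathbb P\big(\Delta\ge N(N-t)^M\big)\le\Big(\frac{N-M/2}{N-t}\Big)^M=\Big(1-\frac{M}{14(N-t)}\Big)^M\le e^{-M^2/(14N)}.$$

If $\mu>t$, then $\operatorname{Re}(\omega\langle\phi_k,\phi_\ell\rangle)>\frac{\sqrt3}2t$ for one of the $\binom{M+1}2$ pairs of distinct indices in $S$ and some sixth root of unity $\omega$. This real part is a sum of $N$ independent mean zero variables in $[-1,1]$. By (2.3),
$$\mathbb P(\mu>t)\le6\binom{M+1}2e^{-3t^2/(8N)}=3M(M+1)\,e^{-27M^2/(392N)}.$$
Both $\frac1{14}$ and $\frac{27}{392}$ exceed $\frac1{15}$, and $1+3M(M+1)\le5M^2$ for $M\ge2$. Adding the two bounds proves the theorem. ∎

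**Proof of Theorem 2.2.** It only remains to compare constants. By (2.2) we have $M\le N+\frac72(M-1)\le\frac\tau5M^{3/2}$. So $\tau>0$ and $M>25$, and hence $\frac72(M-1)\ge3M$. Squaring gives
$$\frac{\tau^2M^3}{25}\ge(N+3M)^2\ge\max\{12NM,\ N^2\}.$$
For $u=M^2/N$ these two bounds yield $u\ge300$ and $M\le\tau^2u^2/25$. Since $u^4e^{-u/15}$ decreases for $u\ge60$, the exceptional probability in Theorem 3.2 is at most
$$5M^2e^{-u/15}\le\frac{\tau^4}{125}\,u^4e^{-u/15}\le\frac{300^4e^{-20}}{125}\,\tau^4<0.14\,\tau^4<\frac4M+\tau^2.\qquad∎$$

**Remark.** The proof of Theorem 3.2 uses no arithmetic property of the frequencies. It applies to independent samples of any finite system of more than $M$ functions that have modulus one and are orthonormal for the sampling distribution.

## 5 Proof of Proposition 3.3

Put $n=M-1$. Condition (2.1) gives $M\ge2$ and $0<4\sigma N\le M^2-28(M-1)$. Hence $M\ge27$ and $4\sigma N\le n^2$. Fix a set $U\subset\Gamma$ with $n$ elements and an index $\ell\in\Gamma\setminus U$, and let
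$$s_r=\sum_{k\in U}|\langle\phi_k,\phi_\ell\rangle|^r.$$
By Lemma 4.1 it suffices to show that $s_1\ge N/6$ with the required probability. We bound $s_2$ from below and $s_6$ from above.

As in [7], we treat $s_2$ by Chebyshev's inequality. With $K(x)=\sum_{k\in U}e^{2\pi i(k-\ell)\cdot x}$ we have
$$s_2=nN+2\sum_{j<j'}\operatorname{Re}K(x_j-x_{j'}).$$
Modulo $\mathbb Z^d$, the differences $x_j-x_{j'}$, $j<j'$, are pairwise independent and distributed like $x_1$. Moreover $\mathbb EK(x_1)=0$ and $\mathbb E|K(x_1)|^2=n$. So $s_2$ has mean $nN$ and variance at most $2nN^2$, and
$$\mathbb P(s_2<nN/4)\le\frac{32}{9n}<\frac4M.$$

Next, expand $|\langle\phi_k,\phi_\ell\rangle|^6$ as a sum over $(j_1,\dots,j_6)$. Every term has modulus one, and has mean zero if some index occurs exactly once. In the other terms the multiplicities of the indices are $2+2+2$, $4+2$, $3+3$ or $6$. Therefore
$$\mathbb E|\langle\phi_k,\phi_\ell\rangle|^6\le15N(N-1)(N-2)+(15+10)N(N-1)+N\le15N^3,$$
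and Markov's inequality gives $\mathbb P(s_6>15\sigma^2nN^3)\le\sigma^{-2}<(\sigma-1)^{-2}$.

Outside these two exceptional events, Hölder's inequality $s_2^5\le s_1^4s_6$ and the bound $n^2\ge4\sigma N$ show that
$$s_1^4\ge\frac{(nN/4)^5}{15\sigma^2nN^3}=\frac{n^4N^2}{15360\,\sigma^2}\ge\frac{N^4}{960}>\Big(\frac N6\Big)^4.\qquad∎$$
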